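# Sharpness-Aware Minimization with Z-Score Filtering Learns Hidden Sparse Directions: A Sample Threshold for Logistic Regression on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

ZSharp is a variant of Sharpness-Aware Minimization (SAM) whose ascent step keeps only the gradient entries with the largest absolute Z-scores. We prove that this filter changes what can be learned from a given number of samples. We study logistic regression on Gaussian inputs in $\mathbb R^d$, trained from zero with small SGD steps, fresh batches of fixed size, and radius of order $d^{-1/2}$. Labels depend on a normalized sign vector with $2\le r\le\sqrt d$ nonzero entries, through a fixed Lipschitz link whose first nonzero odd Hermite coefficient has degree $s\ge3$. The population loss is then minimized at zero. Nevertheless, for all but countably many percentiles, ZSharp recovers the hidden direction, and $d^3r^{s-3}$ is the exact order of its sample threshold. For bounded $r$, the exponent of $d$ does not depend on $s$.

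By comparison, for odd links and noisy labels, one-pass SAM with SGD stays at chance level with $o(d^{s/2})$ samples. This holds on any network with an isotropically initialized, fully connected first layer, if its width and the batch size are $o(\sqrt d)$. For a sinusoidal link that depends on $d$, ZSharp with batch size one and a one-dimensional readout reaches the Bayes error from $O(d^4)$ samples, while such SAM training needs $\exp(\Omega(d^{1/4}))$.

## 1 Introduction

Sharpness-Aware Minimization [2] computes each gradient after a short ascent step, and it often improves the test accuracy of neural networks. Several variants perturb only some of the coordinates [1, 3]. ZSharp, proposed by Yun [1], chooses them afresh on every mini-batch by keeping the gradient entries whose absolute Z-scores exceed a percentile, typically the 95th. It is reported to improve on SAM across several image benchmarks.

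**Existing Problem.** The analysis in [1] concerns convergence to stationary points, so it cannot distinguish the predictors that the two methods find. There is also reason to doubt that the difference can be large. The filter keeps a constant fraction of the coordinates, and the filtered vector is never added to the weights. In a linear model, each update is still a dense combination of the inputs in the batch. Can such a change reduce the amount of data needed to learn?

**Our idea.** The ascent step shifts the logits of a batch by an amount that depends on the norm of the filtered gradient. To first order, this norm is an affine function of $\sum_j(G_j^2-\tau^2)_+$, where $G$ is the rescaled gradient and $\tau$ is a Gaussian quantile. ZSharp therefore reweights batches by the energy in their tails. Without the filter, each summand is a quadratic. With the filter, it has Hermite components of arbitrarily high degree, and these correlate with sparse targets that no low-degree polynomial can detect.

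We make this precise for logistic regression on Gaussian single-index data, under Assumptions 1 and 2 below. The analysis includes the centering, the empirical percentile and the normalization of [1], and it allows any fixed batch size. Theorem 5 identifies the direction that ZSharp learns. Theorem 6 gives matching upper and lower bounds on the number of steps. Corollary 8 deduces polynomial separations of any degree, and a superpolynomial separation, from SAM with SGD on narrow networks.

## 2 Methodology

**Preliminaries.** A sample consists of $x\sim N(0,I_d)$ and $y\in\{\pm1\}$ with
$$\mathbb E[y\mid x]=f(\langle\theta,x\rangle),\qquad \|\theta\|=1 .$$
The vector $\theta$ has support $S$ of size $r$. We call it *flat* if its nonzero entries are $\pm r^{-1/2}$. Let $Z\sim N(0,1)$ have density $\phi$, let $\mathrm{He}_q$ be the monic Hermite polynomials, and put $f_q=\mathbb E[f(Z)\mathrm{He}_q(Z)]$. All limits are taken as $d\to\infty$, and $\tilde O$ hides powers of $\log d$.

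The logistic loss sees a sample only through $yx$. We therefore write $x_1,\dots,x_b$ for the *signed* inputs of a batch. They are the rows of $X\in\mathbb R^{b\times d}$, whose columns are $X_1,\dots,X_d$. Let $f_o$ be the odd part of $f$. Relative to the standard Gaussian law $\mathbb P_0$, the matrix $X$ has density
$$\Lambda(X\theta),\qquad \Lambda(z)=\prod_{i=1}^b\bigl(1+f_o(z_i)\bigr).$$
We write $\mathbb E$ for expectation under the data law and $\mathbb E_0$ for expectation under $\mathbb P_0$.

### 2.1 Sharpness-Aware Minimization

The batch loss is $L_t(w)=\frac1b\sum_i\log(1+e^{-\langle w,x_i\rangle})$. Its gradient is $-\frac1b\sum_i\psi(\langle w,x_i\rangle)x_i$, where $\psi(u)=1/(1+e^u)$. With SGD as the base optimizer, the update is
$$w_{t+1}=w_t-\eta\,\nabla L_t\bigl(w_t+\rho\,\Pi(\nabla L_t(w_t))\bigr).\tag{1}$$
SAM uses $\Pi(g)=g/\|g\|$.

### 2.2 Z-Score Filtered Ascent Step

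Fix a percentile $Q\in(0,1)$, and let $\bar g$ be the mean of the entries of $g$. The filter selects the $k=(1-Q)d+O(1)$ indices with the largest $|g_j-\bar g|$. Dividing by the standard deviation does not affect this ranking. Let $g_\Omega$ equal $g$ on these indices and zero elsewhere. ZSharp is (1) with
$$\Pi(g)=g_\Omega/\|g_\Omega\|.$$
This is the method of [1, Section 2] for one layer, with its numerical stabilizer set to zero.

Define $\tau>0$ by $\mathbb P(|Z|\le\tau)=Q$, and let
$$H(u)=\tfrac12(u^2-\tau^2)_+,\qquad H'(u)=u\,\mathbf 1\{|u|>\tau\}.$$
Put $\gamma=b^{-1/2}$, $G=\gamma\sum_ix_i$ and $\xi=x_1-\gamma G$. Under $\mathbb P_0$, the vector $G$ is standard Gaussian and independent of $\xi$. Our central objects are
$$\Phi(X_j)=\gamma H(G_j)+\xi_jH'(G_j),\qquad v=\mathbb E\Bigl[x_1\sum_{j=1}^d\Phi(X_j)\Bigr].\tag{2}$$

## 3 Theoretical Analysis

We first compute the mean step of ZSharp and then follow its iterates. Proofs are in Appendix C.

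**Assumption 1 (Sparse target).** We have $r\le\sqrt d$. The link $f:\mathbb R\to[-1,1]$ may depend on $d$ and has Lipschitz constant at most $d^{1/8}$. For a fixed odd $s\ge3$, $f_q=0$ for all odd $q<s$. We put $p=s-1$.

**Assumption 2 (Training).** The numbers $b$, $Q$ and $\rho_0>0$ are fixed, and $\rho=\rho_0/\sqrt d$. Training starts at $w_0=0$ and takes $T$ steps on independent batches, with $\eta\le d^{-3}$ and $\eta T\le d$. We put $n=\min\{T,1/\eta\}$ and $\hat w=w_T/\|w_T\|$.

This radius corresponds to the constant radius $\rho_0$ when the inputs are divided by $\sqrt d$. Under Assumption 1 the signed inputs have mean zero and identity covariance, so the population logistic loss is minimized at $w=0$.

Unless stated otherwise, the constants $c,C$ depend only on $b,Q,\rho_0,s$. We also use the positive constants
$$c_\tau=\mathbb E[Z^2\mathbf 1\{|Z|>\tau\}],\quad a=\rho_0\gamma\sqrt{c_\tau},\quad \beta=\frac{\rho_0|\psi'(-a)|}{\sqrt{c_\tau}},\quad \kappa=|\psi'(-a)|\Bigl(1+\frac{a(1-\gamma^2)}2\Bigr).$$

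At $w=0$, the descent step gives sample $i$ the weight $\psi(-Y_i)$, where $Y=\rho X\Pi(G)\in\mathbb R^b$.

**Lemma 1.** *Let $\varepsilon=d^{-1/4}$ if $b=1$, and $\varepsilon=d^{-1/8}$ if $b\ge2$. Then*
$$\psi(-Y_1)=\mathrm{const}+\frac\beta d\sum_{j=1}^d\Phi(X_j)+D,\qquad \|D\|_{L^2(\mathbb P_0)}=\tilde O(\varepsilon^2/\sqrt d).$$
*Moreover, $\|Y-a\mathbf 1\|_{L^q(\mathbb P_0)}=\tilde O(d^{-1/2})$ for every fixed $q$.*

**Lemma 2.** *Suppose Assumption 1 holds. If $D\in L^2(\mathbb P_0)$ is invariant under $X\mapsto-X$ and under permutations of the columns, then*
$$\|\mathbb E[x_1D]\|\le C\,\|D\|_{L^2(\mathbb P_0)}\,\|\theta\|_p^p/\sqrt d .$$

**Lemma 3.** *Under Assumptions 1 and 2, let $\mu(w)=\mathbb E[w_{t+1}-w_t\mid w_t=w]/\eta$. Then*
$$\Bigl\|\mu(0)-\frac\beta dv\Bigr\|=\tilde O\bigl(\varepsilon^2\|\theta\|_p^p/d\bigr),\qquad \|\mu(0)\|\le C/d .$$
*For $\|w\|\le d^{-1/4}$,*
$$\|\mu(w)-\mu(0)+\kappa w\|\le Cd^{-1/4}\|w\| .$$

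The filter thus supplies a constant force along $v$, and the loss supplies a restoring force. The size of $v$ is governed by $h_p=\mathbb E[H(Z)\mathrm{He}_p(Z)]$. We have $h_2=c_\tau$ and, for even $p\ge4$,
$$h_p=2\phi(\tau)\bigl(\mathrm{He}_{p-1}(\tau)+(p-1)\mathrm{He}_{p-3}(\tau)\bigr).\tag{3}$$
In particular, each $h_p$ vanishes for only finitely many $Q$.

**Lemma 4.** *Suppose Assumption 1 holds, and put $\Gamma=\gamma^{p-1}(\gamma^2+p(1-\gamma^2))>0$.*

*(a) We have $\bigl\|v-\frac{f_s\Gamma h_p}{p!}\|\theta\|_p^p\,\theta\bigr\|\le C\|\theta\|_\infty\|\theta\|_p^p$.*

*(b) The vector $v$ is supported on $S$. If $\theta$ is flat, then $v$ is a multiple of $\theta$.*

*(c) Fix $f$ with $f_s\ne0$, and fix the nonzero entries of $\theta$, with $r\ge2$. Then $\langle v,\theta\rangle$ does not depend on $d$, and it is nonzero for all but countably many $Q$.*

**Theorem 5 (The direction learned by ZSharp).** *Suppose Assumptions 1 and 2 hold and $\|v\|\ge c_1\varepsilon\|\theta\|_p^p$ for a fixed $c_1>0$. Put $n_v=d^3/\|v\|^2$.*

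*(a) If $n/n_v\to\infty$, then $\bigl\|\hat w-v/\|v\|\bigr\|=O_{\mathbb P}\bigl(\sqrt{n_v/n}+\varepsilon\log^Cd\bigr)$.*

*(b) If $n\to\infty$ and $n/n_v\to0$, then $\langle\hat w,\theta\rangle\to0$ in probability.*

**Theorem 6 (Sample threshold).** *Suppose Assumptions 1 and 2 hold for a fixed link with $f_s\ne0$. Suppose also that one of the following holds.*

- *(A) $h_p\ne0$, and $\|\theta\|_\infty$ is at most a positive constant determined by $f,b,Q$.*
- *(B) The nonzero entries of $\theta$ are fixed, $r\ge2$, and $Q$ avoids the countable set in Lemma 4(c).*

*Put*
$$n_*=\frac{d^3}{\|\theta\|_p^{2p}}\le d^3r^{s-3},$$
*where equality holds for flat $\theta$.*

*(a) If $n/n_*\to\infty$, then $|\langle\hat w,\theta\rangle|$ exceeds a positive constant with probability tending to one. If in addition $\theta$ is flat or $\|\theta\|_\infty\to0$, then $|\langle\hat w,\theta\rangle|\to1$ in probability.*

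*(b) If $n\to\infty$ and $n/n_*\to0$, then $\langle\hat w,\theta\rangle\to0$ in probability.*

*In particular, for all but countably many $Q$, both conclusions hold for every sequence of flat targets with $2\le r\le\sqrt d$.*

With $\eta=1/T$, any sample size $bT\gg n_*$ suffices. The link must have an odd part: if $f$ is even, the signed inputs are exactly Gaussian and carry no information about $\theta$.

## 4 Comparison with SAM

**Settings.** A *network of width $m$* is any model that reads its input only through a fully connected first layer with $m$ units. Its other layers are arbitrary. We take the first layer to be initialized at zero or with independent isotropic Gaussian rows, independently of the other layers. It is trained by one-pass SAM with SGD and batch size $b'$. Any loss, momentum, weight decay, step sizes and radii are allowed.

Statistical-query bounds [7] and results for SGD [12, 13] suggest that such training needs at least order $d^{s/2}$ samples. The following form of this bound serves as our baseline, and we prove it to keep the comparison self-contained. Let $K(u)=\sum_q f_q^2u^q/q!$.

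**Proposition 7.** *Let $\sup|f|\le1-c_0$ for a fixed $c_0>0$, and let $f_0=0$. Suppose that $d^{-1/4}\le\delta=o(1)$ and $m+b'=o(d\delta^2)$. After $N$ samples, the test error of SAM tends to $1/2$ in probability in each of the following cases.*

*(a) $f_q=0$ for all $q<s$, and $N=o(d\delta^{4-2s})$. For $\delta=d^{-1/4}$, this reads $N=o(d^{s/2})$.*

*(b) $K(1/2)\le\exp(-c_2d^{1/4})$ for a fixed $c_2>0$, and $N\le\exp(c_2d^{1/4}/2)$.*

We turn the direction found by ZSharp into a classifier with a *readout*. Divide $[-\log d,\log d]$ into intervals of length about $d^{-1/4}$, and add the two tails. In each interval of $\langle\hat w,x\rangle$, predict the majority label among $d$ further samples.

**Results.**

**Corollary 8 (Separations).**

*(a) Let $f$ be a fixed odd Lipschitz link with $\sup|f|<1$ and first nonzero Hermite degree $s\ge3$. Let $\theta$ be flat with $r\le\sqrt d$, and suppose (A) or (B) holds. Under Assumption 2, ZSharp with $T\gg d^3r^{s-3}$, $\eta=1/T$ and the readout attains the Bayes error up to $o_{\mathbb P}(1)$. SAM with $m+b'=o(\sqrt d)$ and $o(d^{s/2})$ samples has error tending to $1/2$.*

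*(b) Fix $Q$, $b$, $\rho_0$ and $0<\alpha<1/2$, and let $r=\lfloor d^\alpha\rfloor$. The link in (a) can be chosen so that the ratio of the two sample bounds exceeds any prescribed power of $d$.*

*(c) Let $b=1$ and $\theta=e_1$, and fix any $Q$ and $\rho_0$. Choose $\nu\in[d^{1/8}/2,d^{1/8}]$ with $\sin(\nu\tau)=-1$, and let*
$$f(z)=0.9\bigl(\sin\nu z-\nu e^{(1-\nu^2)/2}\sin z\bigr).$$
*Under Assumption 2 with $T=1/\eta=d^4$, the error of ZSharp with the readout tends to the limiting Bayes error $1/2-0.9/\pi\approx0.21$. SAM with $m+b'=o(d)$ and at most $\exp(cd^{1/4})$ samples has error tending to $1/2$.*

**Choice of Percentile.** For $s=5,7,9$, the polynomial in (3) equals $\tau^3$, $\tau^3(\tau^2-5)$ and $\tau^3(\tau^4-14\tau^2+35)$, respectively. All three are nonzero at the percentile $Q=0.95$ of [1], where $\tau\approx1.96$. Unfiltered SAM corresponds to $\tau=0$, where $h_p=0$ for every even $p\ge4$.

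**Generalization Effect.** The motivation in [1] is that the filter discards noisy coordinates. In our model the benefit has a different source. For $b=1$, the mask of the gradient is the mask of the Gaussian input. Every coordinate, relevant or not, is therefore kept with probability exactly $k/d$. The gain comes from how the filter reweights the samples.

## 5 Conclusion

For logistic regression on sparse Gaussian single-index data, we determined the direction that ZSharp learns and the order of the sample size it needs. A filter that acts only in the ascent step can reach the Bayes error, after a readout, at sample sizes where SAM with SGD on narrow networks remains at chance.

The results are asymptotic, and we do not claim that they account for the image benchmarks in [1]. The comparison does not cover convolutional first layers or coordinate-wise base optimizers such as Adam. Algorithms designed for sparse recovery need far fewer samples than ZSharp [11].

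# Appendix

## A Overview

**(A) Linearizing the filter.** The weight of a sample is a sum of contributions from the columns of the batch, plus a remainder (Lemma 1).

**(B) Using symmetry.** In $L^2$, our bound on the remainder can be much larger than the signal. However, the remainder treats all $d$ coordinates alike, so very little of it can correlate with a sparse target (Lemma 2).

**(C) Moving away from zero.** The mask is discontinuous in $w$. Rotating the batch in $\mathbb R^b$ removes $w$ from the mask and places it in Lipschitz factors (Lemma 3).

**(D) Following the iterates.** The iterates obey a linear recursion with martingale noise and a small error (Theorem 5).

## B Related Works

The flatness bias of SAM is analyzed in [4, 5], and sparse perturbations are studied in [1, 3]. The guarantees in these works concern sharpness or stationarity. Ours concern recovery and test error.

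For a single-index link whose first nonzero Hermite degree is $s\ge3$, online spherical SGD needs about $d^{s-1}$ samples [6]. Statistical-query and low-degree methods need about $d^{s/2}$ samples for general directions, where $s$ is now the generative exponent [7]. The closest analysis of SAM-type updates is [8]. It shows that reusing a sample implements a transformation of the label; see also [9]. For balanced binary labels, no such transformation lowers the exponent. In our setting, the filter instead supplies a nonlinear function of the input coordinates.

The closest mechanisms are the partial-trace estimator of [7] and its interpretation in [10], where weighting samples by a function of $\|x\|$ creates a low-degree signal. The norm of the filtered gradient plays a similar role here, but it is not rotation invariant. In [16], the Fourier spectrum of a symmetric function of all coordinates explains how SGD detects sparse parities. Chen et al. [11] obtain $\tilde O(r^s)$ samples with a purpose-built algorithm that uses sparse random perturbations and projects its updates onto their top coordinates. We do not improve that rate. Our result is the threshold of an existing optimizer whose percentile is independent of $r$ and whose updates are dense.

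The weakness of rotation-invariant learners on sparse targets is well known [14, 15]. Lower bounds for gradient methods on single-index and periodic targets appear in [12, 13]. Lemma 1 follows the classical linearization of trimmed sums [17], and Lemma 2 uses the Hoeffding decomposition [18].

## C Theoretical Analysis: Proofs

### C.1 Proof of Lemma 1

We work under $\mathbb P_0$. All pointwise estimates below hold outside an event whose probability decays faster than every power of $d$.

Put $\ell=\log d$. We have $|\bar G|\le\ell/\sqrt d$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $|G_j|$ is uniformly within $\ell/\sqrt d$ of that of $|Z|$. Hence the $k$-th largest value of $|G_j-\bar G|$ is $\tau+O(\ell/\sqrt d)$.

Let $I$ be the selected set, and let $I_\tau=\{j:|G_j|>\tau\}$. Every $j\in I\triangle I_\tau$ satisfies $\bigl||G_j|-\tau\bigr|\le C\ell/\sqrt d$, and there are at most $C\ell\sqrt d$ such indices. Put $R=\|G_\Omega\|$ and $\bar H=H-\mathbb EH(Z)$. Since $c_\tau=(1-Q)\tau^2+2\mathbb EH(Z)$,
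$$R^2=k\tau^2+\sum_{j\in I}(G_j^2-\tau^2)=c_\tau d+2\sum_j\bar H(G_j)+O(\ell^2).$$
Bernstein's inequality gives $\sum_j\bar H(G_j)=\tilde O(\sqrt d)$. Therefore
$$R=\sqrt{c_\tau d}+\frac{\sum_j\bar H(G_j)}{\sqrt{c_\tau d}}+\tilde O(d^{-1/2}).$$

Conditionally on $G$, the $\xi_j$ are independent $N(0,1-\gamma^2)$ variables. Hence
$$\sum_{j\in I}\xi_jG_j=\sum_j\xi_jH'(G_j)+\tilde O(d^{1/4}),\qquad \sum_j\xi_jH'(G_j)=\tilde O(\sqrt d).$$
Both sums vanish when $b=1$. Substituting into $Y_1=\rho\bigl(\gamma R+R^{-1}\sum_{j\in I}\xi_jG_j\bigr)$ gives
$$Y_1=a+\frac{\rho_0}{\sqrt{c_\tau}\,d}\sum_j\bigl(\Phi(X_j)-\mathbb E_0\Phi\bigr)+\tilde O(\varepsilon^2/\sqrt d).$$
In particular, $Y_1-a=\tilde O(d^{-1/2})$. Expanding $\psi$ at $-a$ adds an error $\tilde O(1/d)$ and gives the stated representation.

Finally, $|Y_i|\le\rho\|x_i\|$ and $|D|\le C+Cd^{-1}\sum_j|\Phi(X_j)|$. These bounds have bounded moments of every order, so the exceptional event contributes negligibly. The other coordinates of $Y$ have the same law as $Y_1$. ∎

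### C.2 Proof of Lemma 2

Since $D$ is even, $\mathbb E_0[x_1D]=0$. For a unit vector $e$, it follows that
$$\langle e,\mathbb E[x_1D]\rangle=\mathbb E_0[A_eD],\qquad A_e=(\Lambda(X\theta)-1)\langle e,x_1\rangle .$$
The function $\Lambda-1$ is bounded by $2^b$. Its Hermite expansion $\sum_q\Lambda^{[q]}$ contains only total degrees $q\ge s$.

For $J\subseteq[d]$, let $\theta_J$ be the restriction of $\theta$ to $J$, and let $X_J$ denote the corresponding columns. Gaussian integration by parts gives
$$\mathbb E_0[A_e\mid X_J]=\langle e_J,x_1\rangle\,\mathbb E_0[\Lambda-1\mid X_J]+\langle e_{J^c},\theta\rangle\,\mathbb E_0[\partial_1\Lambda\mid X_J].\tag{4}$$
Conditioning on $X_J$ sends a degree-$q$ Hermite component $P(X\theta)$ to $\|\theta_J\|^qP(X\theta_J/\|\theta_J\|)$. On such components, multiplication by a Gaussian linear form of variance at most one has $L^2$ norm at most $\sqrt{2q+1}$, and differentiation has norm at most $\sqrt q$.

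If $\|\theta_J\|\le1/2$, summing over $q$ shows that the two terms of (4) have norms at most $C\|\theta_J\|^s$ and $C\|\theta_J\|^p$. Otherwise we use $\|A_e\|_{L^2}\le2^b$. In both cases,
$$\|\mathbb E_0[A_e\mid X_J]\|_{L^2}\le C\|\theta_J\|^p.\tag{5}$$

Let $D=\sum_JD_J$ be the Hoeffding decomposition over the independent columns. The terms are orthogonal. Each $D_J$ depends only on $X_J$ and has mean zero in each column of $J$. By symmetry,
$$\|D_J\|_{L^2}\le\binom d{|J|}^{-1/2}\|D\|_{L^2}.$$
We also have, for $1\le j\le r$,
$$\sum_{J\subseteq S,\,|J|=j}\|\theta_J\|^p\le j^{p/2}\binom{r-1}{j-1}\|\theta\|_p^p\le \frac{j^{p/2}d^{(j-1)/2}}{(j-1)!}\|\theta\|_p^p .$$
Moreover, $\binom dj\ge(d/2)^j/j!$ for $j\le r+1$ and large $d$.

Suppose first that $e$ is supported on $S$. Then $A_e$ depends only on $X_S$, so only sets $J\subseteq S$ contribute. The empty set contributes zero by (5). Thus
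$$|\mathbb E_0[A_eD]|\le \frac{C\|D\|_{L^2}\|\theta\|_p^p}{\sqrt d}\sum_{j\ge1}\frac{j^{p/2+1}2^{j/2}}{\sqrt{j!}}\le\frac{C\|D\|_{L^2}\|\theta\|_p^p}{\sqrt d}.$$

Now let $e$ be the $l$-th basis vector, with $l\notin S$. Only sets $J'\cup\{l\}$ with $\emptyset\ne J'\subseteq S$ contribute. Replacing $\binom dj$ by $\binom d{j+1}$ gives the bound $C\|D\|_{L^2}\|\theta\|_p^p/d$. Summing the squares over the at most $d$ such coordinates completes the proof. ∎

### C.3 Proof of Lemma 3

**The step at zero.** The rows are exchangeable, so $\mu(0)=\mathbb E[x_1\psi(-Y_1)]$. Both $Y_1$ and $\sum_j\Phi(X_j)$ are even and symmetric in the columns, and hence so is the remainder in Lemma 1. Since $\mathbb Ex_1=0$, Lemma 2 gives the first estimate. Applying Lemma 2 to $\sum_j(\Phi(X_j)-\mathbb E_0\Phi)$ gives $\|v\|\le C\|\theta\|_p^p\le C$. Hence $\|\mu(0)\|\le C/d$.

**Rotating the batch.** Let $0<\lambda=\|w\|\le d^{-1/4}$ and $U=Xw/\lambda$. For $u\in\mathbb R^b$, put $\omega(u)=\psi(u)/\|\psi(u)\|$, with $\psi$ applied entrywise. Then $\omega_0:=\omega(0)=\gamma\mathbf 1$. The map $\Pi$ is odd and invariant under positive scaling. For a unit vector $e$ we therefore have
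$$\langle\mu(w),e\rangle=\mathbb E_0\Bigl[\Lambda(X\theta)\,(Xe)_1\,\psi\Bigl(\lambda U_1-\rho\bigl(X\,\Pi(X^\top\omega(\lambda U))\bigr)_1\Bigr)\Bigr].$$
Let $B=\{\|U\|\le\lambda^{-1/2}\}$. The integrand is bounded by $C\|Xe\|$, so the complement of $B$ contributes $O(\lambda^2)$.

With $\omega=\omega(u)$, define
$$O(u)=\mathrm{Id}+2\omega_0\omega^\top-\frac{(\omega+\omega_0)(\omega+\omega_0)^\top}{1+\langle\omega,\omega_0\rangle}.$$
This is the planar rotation taking $\omega$ to $\omega_0$. It is smooth in $u$, and $O(0)=\mathrm{Id}$.

On the ball defining $B$, the map $U\mapsto U'=O(\lambda U)U$ has derivative within $C\lambda\|U\|\le1/2$ of the identity. It is therefore injective and a local diffeomorphism. It also preserves norms, so by connectedness it maps each sphere onto itself. (For $b=1$ it is the identity.) Hence it is a diffeomorphism of the ball.

Change variables to $X'=O(\lambda U)X$. This applies the above diffeomorphism to $U$ and, for each $U$, an isometry to the remaining coordinates of $X$. It preserves the Gaussian density and the set $B$. Regard $O$ and the inverse Jacobian determinant $\mathcal J$ as functions of $U'$. Then
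$$\|O-\mathrm{Id}\|+|\mathcal J-1|\le C\lambda\|U'\|.$$
Since $X^\top\omega(\lambda U)=X'^\top\omega_0$, the mask no longer depends on $w$. For $y\in\mathbb R^b$, define
$$F_\lambda(X',y)=\mathcal J\,\Lambda(O^\top X'\theta)\,(O^\top X'e)_1\,\psi\bigl((O^\top(\lambda U'-y))_1\bigr),$$
and let $F_0(X',y)=\Lambda(X'\theta)(X'e)_1\psi(-y_1)$. We obtain
$$\langle\mu(w)-\mu(0),e\rangle=\mathbb E_0\bigl[\mathbf 1_B\,(F_\lambda-F_0)(X',Y(X'))\bigr]+O(\lambda^2).$$

**Replacing $Y$ by its limit.** The function $\Lambda$ is bounded and $Cd^{1/8}$-Lipschitz, and $\psi',\psi''$ are bounded. On $B$, this gives
$$\|\nabla_y(F_\lambda-F_0)\|\le Cd^{1/8}\lambda\bigl(1+\|U'\|+\|X'\theta\|+\|X'e\|+\|y\|\bigr)^3 .$$
By Lemma 1 and Hölder's inequality, replacing $Y(X')$ by $a\mathbf 1$ costs $\tilde O(d^{-3/8})\lambda$. We then undo the change of variables, using $O^\top a\mathbf 1=a\sqrt b\,\omega(\lambda U)$. The $F_0$ term is $O(\lambda^2)$ because $\mathbb Ex_1=0$. Thus
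$$\langle\mu(w)-\mu(0),e\rangle=\mathbb E[\langle e,x_1\rangle\,g(Xw)]+\tilde O(d^{-3/8})\lambda+O(\lambda^2),$$
where $g(u)=\psi\bigl(u_1-a\sqrt b\,\omega(u)_1\bigr)$.

The function $g$ is smooth and bounded, so $|g(u)-g(0)-\langle\nabla g(0),u\rangle|\le C\|u\|^2$ for all $u$. The rows are independent with mean zero and identity covariance. The last expectation therefore equals $\partial_1g(0)\langle e,w\rangle+O(\lambda^2)$.

Since $\psi'(0)/\psi(0)=-1/2$, the derivative of $\omega(u)_1$ in $u_1$ at zero is $-\gamma(1-\gamma^2)/2$. Hence $\partial_1g(0)=-\kappa$. All bounds are uniform in $e$, and the claim follows. ∎

### C.4 Proof of (3) and Lemma 4

Integration by parts gives $h_p=\mathbb E[Z\,\mathrm{He}_{p-1}(Z)\mathbf 1\{|Z|>\tau\}]$. Formula (3) follows from $z\mathrm{He}_{p-1}=\mathrm{He}_p+(p-1)\mathrm{He}_{p-2}$ and $\int_\tau^\infty\mathrm{He}_q\phi=\mathrm{He}_{q-1}(\tau)\phi(\tau)$.

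**(a)** Since $\Phi$ is even, $\langle v,e\rangle=\sum_j\mathbb E_0\bigl[\mathbb E_0[A_e\mid X_j]\,\Phi(X_j)\bigr]$. The degree-$s$ part of $\Lambda$ is $\frac{f_s}{s!}\sum_i\mathrm{He}_s(z_i)$. Apply (4) and the estimates following it with $J=\{j\}$. Uniformly over unit vectors $e$, this gives
$$\mathbb E_0[A_e\mid X_j]=\langle e,\theta\rangle\,\frac{f_s}{p!}\,\theta_j^p\,\mathrm{He}_p(x_{1j})+O_{L^2}(|\theta_j|^s).$$
For $|\theta_j|>1/2$ the same estimate holds by boundedness.

Write $x_{1j}=\gamma G_j+\xi_j$. Then
$$\mathbb E_0[\mathrm{He}_p(x_{1j})\mid G_j]=\gamma^p\mathrm{He}_p(G_j),\qquad \mathbb E_0[\xi_j\mathrm{He}_p(x_{1j})\mid G_j]=p(1-\gamma^2)\gamma^{p-1}\mathrm{He}_{p-1}(G_j).$$
Hence $\mathbb E_0[\mathrm{He}_p(x_{1j})\Phi(X_j)]=\Gamma h_p$. Sum over $j$ and use $\|\theta\|_s^s\le\|\theta\|_\infty\|\theta\|_p^p$.

**(b)** The statistic $\sum_j\Phi(X_j)$ is invariant under signed permutations of the columns. So every signed permutation that fixes $\theta$ also fixes $v$. Both claims follow.

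**(c)** Put $z=X\theta$. Columns outside $S$ are independent of $z_1$, which has mean zero. Thus
$$\langle v,\theta\rangle=\sum_{j\in S}\mathbb E[z_1\Phi(X_j)]=\sum_{j\in S}\int_{|u|>\tau}\Bigl(\frac\gamma2(u^2-\tau^2)A_j(u)+uB_j(u)\Bigr)\phi(u)\,du,$$
where $A_j(u)=\mathbb E_0[z_1\Lambda(z)\mid G_j=u]$ and $B_j(u)=\mathbb E_0[\xi_jz_1\Lambda(z)\mid G_j=u]$. This expression does not depend on $d$.

Under $\mathbb P_0$, the matrix $\Xi=X-\gamma\mathbf 1G^\top$ is independent of $G$, and $z=\gamma\langle\theta,G\rangle\mathbf 1+\Xi\theta$. Given $G_j=u$, the variable $\langle\theta,G\rangle$ has law $N(\theta_ju,1-\theta_j^2)$. Its variance is positive because $r\ge2$. So $A_j$ and $B_j$ are Gaussian convolutions of functions of polynomial growth, and they are real analytic. It follows that $\langle v,\theta\rangle$ is real analytic in $\tau>0$.

It remains to show that this function is not identically zero. Let $P_j=\gamma G_j^p+p\,\xi_jG_j^{p-1}$. For $p\ge4$,
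$$\int_0^\infty\tau^{p-3}\Phi(X_j)\,d\tau=\frac{P_j}{p(p-2)} .$$
For $p=2$, $\Phi(X_j)\to P_j/2$ as $\tau\to0$. By Fubini's theorem or dominated convergence, it suffices to show that $\sum_{j\in S}\mathbb E[z_1P_j]\ne0$.

The polynomial $z_1P_j$ is odd and has degree $s$, so only $\Lambda^{[s]}$ contributes to its mean. Let $\partial_{(i)}$ differentiate row $i$ in the direction $\theta$. Integrating by parts $s$ times gives
$$\mathbb E[z_1P_j]=\frac{f_s}{s!}\sum_i\partial_{(i)}^s(z_1P_j)=\frac{f_s}{p!}\,\partial_{(1)}^pP_j=f_s\Gamma\theta_j^p .$$
The sum over $j$ is $f_s\Gamma\|\theta\|_p^p\ne0$. ∎

### C.5 Proof of Theorem 5

Write $w_{t+1}=w_t+\eta V_t$, where $V_t=\frac1b\sum_i\psi_ix_i$ and $0<\psi_i<1$. Let $\mathbb E_t$ denote expectation given the past. For every unit vector $e$ determined by the past,
$$\mathbb E_t\langle V_t,e\rangle^2\le1,\qquad \mathbb E_t\|V_t\|^2\le d,\qquad \mathbb E_t\|V_t\|^4\le Cd^2.\tag{6}$$

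**Staying near zero.** Let $\sigma$ be the first time at which $\|w_t\|>d^{-1/4}$. For $t<\sigma$ and large $d$, Lemma 3 gives
$$\mathbb E_t\|w_{t+1}\|^2-\|w_t\|^2\le2\eta\|\mu(0)\|\|w_t\|-\eta\kappa\|w_t\|^2+\eta^2d\le C\eta/d^2 .$$
Hence $\mathbb E\|w_{T\wedge\sigma}\|^2\le C/d$, and $\mathbb P(\sigma\le T)\le Cd^{-1/2}$.

**Signal and noise.** Let $\Delta_t=V_t-\mu(w_t)$ and $\zeta_t=(\mu(w_t)-\mu(0)+\kappa w_t)\mathbf 1\{t<\sigma\}$. For $t\le\sigma$,
$$w_t=\eta\sum_{i<t}(1-\eta\kappa)^{t-1-i}\bigl(\mu(0)+\Delta_i+\zeta_i\bigr)=:A_t\mu(0)+N_t+E_t .$$
We define the three terms by these sums for all $t\le T$. Then $A_t\le A_T\asymp\eta n$. The $\Delta_i$ are martingale differences, so (6) gives
$$\|N_t\|_{L^2}\le C\eta\sqrt{nd},\qquad\|\langle N_T,\theta\rangle\|_{L^2}\le C\eta\sqrt n .$$

Put $W=\max_{t\le T}\|w_t\mathbf 1\{t<\sigma\}\|_{L^2}$. Lemma 3 gives $\|E_t\|_{L^2}\le Cd^{-1/4}W$. Hence
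$$W\le C\eta\bigl(n\|\mu(0)\|+\sqrt{nd}\bigr)+Cd^{-1/4}W.$$
Absorbing the last term, we obtain
$$\|E_T\|_{L^2}\le Cd^{-1/4}\eta\bigl(n\|\mu(0)\|+\sqrt{nd}\bigr).\tag{7}$$

By Lemma 3 and the hypothesis on $v$, the vector $\mu(0)$ equals $\beta v/d$ up to relative error $\tilde O(\varepsilon)$. Therefore $\sqrt{nd}/(n\|\mu(0)\|)\asymp\sqrt{n_v/n}$. Dividing $w_T$ by $A_T\|\mu(0)\|$ proves (a).

**A lower bound on the noise.** Let $t<\sigma$. With conditional probability at least $1/2$, we have $|\langle w_t,x_1\rangle|\le3$, $\|x_1\|\le2\sqrt d$, and $\|X^\top u\|\ge\sqrt d\,\|u\|/2$ for all $u\in\mathbb R^b$. These events do not depend on the signs of the rows, so the usual Gaussian estimates apply. When they occur, $\|V_t\|\ge\psi(3+2\rho_0)\sqrt d/(2b)$. Since $\|\mu(w_t)\|\le1$, we get $\mathbb E_t\|\Delta_t\|^2\ge cd$.

Put $a_i=\eta(1-\eta\kappa)^{T-1-i}$, so that $\sum a_i^2\asymp\eta^2n$ and $\sum a_i^4\le C\eta^4n$. The quantity $\|N_T\|^2-\sum a_i^2\,\mathbb E_i\|\Delta_i\|^2$ is the sum of the martingale differences
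$$a_i^2\bigl(\|\Delta_i\|^2-\mathbb E_i\|\Delta_i\|^2\bigr)+2a_i\Bigl\langle\Delta_i,\sum_{l<i}a_l\Delta_l\Bigr\rangle .$$
By (6), its variance is at most $C\eta^4(nd^2+n^2d)$. This is $o(\eta^4n^2d^2)$ when $n\to\infty$. So $\|N_T\|\ge c\eta\sqrt{nd}$ with probability tending to one.

If $n/n_v\to0$, then $A_T\mu(0)$, $E_T$ and $\langle N_T,\theta\rangle$ are all $o_{\mathbb P}(\eta\sqrt{nd})$, where we use (7) for $E_T$. This proves (b). ∎

### C.6 Proof of Theorem 6

Lemma 4(a) in case (A), and Lemma 4(c) in case (B), give
$$|\langle v,\theta\rangle|\asymp\|v\|\asymp\|\theta\|_p^p .$$
The constants may now depend on $f$ and, in case (B), on the fixed entries of $\theta$. Thus Theorem 5 applies, with $n_v\asymp n_*$. If $\theta$ is flat, then $v/\|v\|=\pm\theta$ by Lemma 4(b). If $\|\theta\|_\infty\to0$, then $v/\|v\|=\pm\theta+o(1)$ by Lemma 4(a). Hölder's inequality gives $\|\theta\|_p^p\ge r^{1-p/2}$, with equality for flat $\theta$.

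For the last assertion, exclude the zeros of $h_p$ and the exceptional sets of all flat vectors with $r\ge2$. Their union is countable. For any remaining $Q$, case (A) covers all large $r$, and case (B) covers the finitely many other values. ∎

### C.7 Proof of Proposition 7

Notation introduced in this proof is local to it, and $x$ denotes an unsigned input.

**Reduction to a frame.** We reveal the samples one at a time. The algorithm stores $M=2m+b'$ vectors in $\mathbb R^d$: the first-layer rows, their momenta, and the current batch. Every first-layer gradient is a linear combination of batch inputs. Its coefficients and its norm depend only on inner products, labels and the other parameters. So each new stored vector is a linear combination of the old ones and the new input, with coefficients determined by these quantities.

We maintain $V_t\in\mathbb R^{d\times M}$ with orthonormal columns whose span contains the stored vectors. By isotropy, $V_0$ can be taken uniform and independent of the coordinates of the initial vectors in this frame. We condition on those coordinates, on the other initial parameters, and on any internal randomness. Put $\mathbf m_t=V_t^\top\theta$ and $d'=d-M$.

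Write the next input as $x=V_tu+Re$, where $e$ is a unit vector orthogonal to $V_t$ and $R\ge0$. Let $o_t=(u,R,y)$. The next frame is $[V_t\;e]B_t$, where $B_t$ has orthonormal columns and is a measurable function of $o_0,\dots,o_t$. Hence
$$\mathbf m_{t+1}=B_t^\top(\mathbf m_t,\zeta_t),\qquad \zeta_t=\langle\theta,e\rangle=\sqrt{(1-\|\mathbf m_t\|^2)/d'}\;\chi_t .$$
Here $\chi_t/\sqrt{d'}$ is distributed as a coordinate $\omega$ of a uniform point on $S^{d'-1}$.

Given the past, $(u,R,y,\chi_t)$ has density $1+yf(z)$, with $z=\langle\mathbf m_t,u\rangle+R\zeta_t$. The reference law is a fixed product measure in which $y$ is uniform. Integrating over $\chi$ under this law, put
$$\bar f=\mathbb E_\chi f(z),\qquad \tilde f=\mathbb E_\chi[\chi f(z)],\qquad \varpi=\sup_{\|\mathbf m\|\le\delta}\mathbb E_{u,R}[\bar f^2+\tilde f^2].$$

**Bounding $\varpi$.** Let $\vartheta$ be a uniform unit vector orthogonal to $V_t$, and put $\theta_\vartheta=V_t\mathbf m+\sqrt{1-\|\mathbf m\|^2}\,\vartheta$. Then
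$$\mathbb E_\vartheta f(\langle\theta_\vartheta,x\rangle)=\bar f,\qquad \mathbb E_\vartheta[\vartheta f(\langle\theta_\vartheta,x\rangle)]=\tilde f\,e/\sqrt{d'} .$$
Square these identities and average over $x$. Since $\mathbb E[f(\langle\theta,x\rangle)f(\langle\theta',x\rangle)]=K(\langle\theta,\theta'\rangle)$ for unit vectors, we get
$$\mathbb E\bar f^2=\mathbb EK(\varsigma),\qquad \mathbb E\tilde f^2=d'\,\mathbb E\bigl[\omega\bigl(K(\varsigma)-K(\|\mathbf m\|^2)\bigr)\bigr],$$
where $\varsigma=\|\mathbf m\|^2+(1-\|\mathbf m\|^2)\omega$.

We have $|K|\le1$ on $[-1,1]$, $\mathbb P(|\omega|>1/4)\le2e^{-d'/32}$, and $\mathbb E|\omega|^q\le C_qd^{-q/2}$. In case (a), $|K(u)|\le|u|^s$ and $|K'(u)|\le C|u|^{s-1}$ for $|u|\le1/2$. Since $\delta^2\ge d^{-1/2}$, this yields $\varpi\le C\delta^{2s-2}$. In case (b), $\varpi\le Cd\,(K(1/2)+e^{-d'/32})$. In both cases,
$$N\varpi+\log(N+1)+M=o(d\delta^2).\tag{8}$$

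**Change of measure.** Let $\sigma$ be the first time at which $\|\mathbf m_t\|>\delta$. From time $\sigma$ on, replace $f$ by zero. This does not change the law of $\sigma$.

Define $\tilde{\mathbb P}$ by drawing each $o_t$ from the reference law, and then drawing $\chi_t$ from its true conditional density $(1+yf)/(1+y\bar f)$. The chain rule and the bound of relative entropy by chi-square divergence give
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le N\varpi .$$
The conditional mean $\mu_t$ of $\chi_t$ satisfies $|\mu_t|\le|\tilde f|/c_0$. Its conditional density is at most $2/c_0$, so $\chi_t-\mu_t$ is conditionally sub-Gaussian with a constant depending only on $c_0$.

Under $\tilde{\mathbb P}$, all the $o_t$ can be drawn in advance. Given them, $\mathbf m_t$ is the image of $(\mathbf m_0,\zeta_0,\dots,\zeta_{t-1})$ under a fixed matrix with orthonormal rows. For a unit vector $g\in\mathbb R^M$, the variable $\sqrt{d'}\langle g,\mathbf m_t\rangle$ is therefore a sum of two terms. The first collects the initial and martingale contributions and is sub-Gaussian with a constant parameter. The second is at most $(\sum_{i<N}\mu_i^2)^{1/2}$ in absolute value, by the Cauchy–Schwarz inequality.

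Let $\mathcal E=\{\sigma\le N,\ \sum_{i<N}\mu_i^2\le d'\delta^2/16\}$. A union bound over time and over a $1/2$-net of the unit sphere gives
$$\tilde{\mathbb P}(\mathcal E)\le(N+1)5^Me^{-cd\delta^2}.$$
By data processing and (8),
$$\mathbb P(\mathcal E)\le\frac{N\varpi+\log2}{\log(1/\tilde{\mathbb P}(\mathcal E))}\to0 .$$
Markov's inequality gives $\mathbb P(\sum_i\mu_i^2>d'\delta^2/16)\le CN\varpi/(d\delta^2)\to0$. Hence $\|\mathbf m_N\|\le\delta$ with probability tending to one.

**Test error.** The trained network reads a test input only through $V_N^\top x$. Its error therefore differs from $1/2$ by at most
$$\tfrac12\bigl\|\mathbb E[y\mid V_N^\top x]\bigr\|_{L^2}=\tfrac12\sqrt{K(\|\mathbf m_N\|^2)}\le\tfrac12\|\mathbf m_N\|,$$
where we used $f_0=0$. ∎

### C.8 Proof of Corollary 8

**The readout.** The readout minimizes empirical error over $2^{O(d^{1/4}\log d)}$ classifiers using $d$ samples. Its estimation error tends to zero by Hoeffding's inequality.

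For any real function $g$, the excess error of $\operatorname{sign}g(x)$ is at most $\mathbb E|f(\langle\theta,x\rangle)-g(x)|$. Choose the sign $\pm$ for which $\pm\hat w$ is closer to $\theta$. On each bounded interval, let $g$ be the value of $f$ at $\pm$ its midpoint, and let $g=0$ on the tails. If $f$ is $L_f$-Lipschitz, the excess error of the readout is then at most
$$CL_f\bigl(\|\pm\hat w-\theta\|+d^{-1/4}\bigr)+o_{\mathbb P}(1).\tag{9}$$

**(a)** Combine Theorem 6 with (9). For SAM, apply Proposition 7(a) with $\delta=d^{-1/4}$.

**(b)** The function $H$ is even, square integrable and not a polynomial. So $h_p\ne0$ for infinitely many even $p$. Take such a $p$ and put $s=p+1$. Consider the matrix
$$\mathbb E[\sin(jZ)\mathrm{He}_{2i+1}(Z)]=(-1)^ij^{2i+1}e^{-j^2/2},\qquad 0\le i\le p/2,\quad 1\le j\le p/2+1 .$$
It is a rescaled Vandermonde matrix, so it is invertible. Hence some combination of these sines has first nonzero Hermite degree $s$, and we scale it so that $\sup|f|<1$. Condition (A) holds for large $d$. The ratio of the sample bounds is $d^{\,s/2-3-\alpha(s-3)}$, and this exponent tends to infinity with $s$.

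**(c)** The link is odd, and $f_1=0$ because $\mathbb E[Z\sin\nu Z]=\nu e^{-\nu^2/2}$. For large $d$, it satisfies $\sup|f|\le0.95$ and $L_f\le d^{1/8}$. So Assumption 1 holds with $s=3$.

By (2), $v=\mathbb E[f(Z)ZH(Z)]\,e_1$. Put $g(z)=z(z^2-\tau^2)\phi(z)$, so that $g(\tau)=0$ and $g'(\tau)=2\tau^2\phi(\tau)$. Three integrations by parts give
$$\mathbb E[\sin(\nu Z)ZH(Z)]=\int_\tau^\infty g(z)\sin\nu z\,dz=-\frac{g'(\tau)\sin\nu\tau}{\nu^2}+O(\nu^{-3}).$$
The second term of $f$ is exponentially small. Hence $v$ is a positive multiple of $e_1$, with $\|v\|\asymp d^{-1/4}=\varepsilon$.

Theorem 5 now applies with $n_v\asymp d^{7/2}$ and $n=d^4$. It gives $\|\hat w-e_1\|=O_{\mathbb P}(d^{-1/4}\log^Cd)$, so the bound (9) tends to zero. The Bayes error is $\frac12(1-\mathbb E|f(Z)|)$, which tends to $\frac12-\frac{0.9}\pi$.

Finally, the function $K$ associated with $\sin\nu z$ is $e^{-\nu^2}\sinh(\nu^2u)$. For our link and large $d$, this gives
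$$K(1/2)\le e^{-\nu^2/2}+2\nu^2e^{1-\nu^2}\le\exp(-d^{1/4}/12).$$
Since $m+b'=o(d)$, we can choose $\delta=o(1)$ with $\delta\ge d^{-1/4}$ and $m+b'=o(d\delta^2)$. Proposition 7(b) completes the proof. ∎
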